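# Generalized Nonlinear Variational Inclusions with Nonclosed Convex Values: Solvability and the Dimension of the Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which nonclosed, possibly nonbounded, convex sets can be allowed as values of the operator in a generalized nonlinear variational inclusion on a real Hilbert space $H$. The operator is assumed Hausdorff Lipschitz and relaxed one-sided Lipschitz, with a smallness condition on the constants. All such inclusions are solvable for arbitrary convex values exactly when $H$ is finite dimensional, and for evenly convex values exactly when $H$ is separable. For convex values with nonempty relative interior they are solvable in every $H$. For convex values that contain the nonempty quasi-relative interior of their closure, they are all solvable exactly when $\dim H$ is below the least size of a point-countable compact cover of the irrationals. In dimension $\aleph_1$ this solvability statement is independent of ZFC. The same four criteria govern Nadler's contraction principle. For the last three classes we give a geometrically convergent algorithm in separable spaces.

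**Keywords**—Variational inclusions, Nonclosed values, Multivalued contractions, Quasi-relative interior, Algorithm.

## 1. INTRODUCTION

In 2000, Ahmad and Ansari [1], following Hassouni and Moudafi [2] and Huang [3], proposed an algorithm for variational inclusions whose operator $T$ has nonclosed and nonbounded values. Their Lipschitz condition compares every point of $T(x_1)$ with every point of $T(x_2)$, so the choice $x_1=x_2$ forces $T$ to be single valued. This leaves a question: when $T$ really is multivalued, which nonclosed sets can its values be if the inclusion is to remain solvable?

The standard existence results assume closed values. This is so for the contraction principle of Nadler [4] and Covitz and Nadler [5], and for the work of Ricceri [6] and Saint Raymond [7] on convex-valued contractions. It is also so for the solvability theorem of Rieger and Weth [8], which continues Donchev's work [9] on relaxed one-sided Lipschitz maps. Michael [10] found continuous selections for certain nonclosed convex values. These can be combined with Brouwer's or Schauder's theorem, but that requires compactness. Fixed points with additional properties were studied by Naselli Ricceri [11] (a paper we have not been able to consult) and, for maps with a strong covering property, by Uderzo [12].

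In this paper, we answer the question for four classes of convex sets, with no compactness or boundedness assumption. For each class we find exactly the Hilbert spaces in which the inclusion is always solvable under the Lipschitz-type hypotheses of Definition 2.2, and we show that they are the spaces in which Nadler's principle holds for that class (Theorem 5.1). The method is to find a fixed point lying in the quasi-relative interior of its own value. In separable spaces an iteration does this (Theorem 4.1). It adapts to moving sets Michael's idea [10] of taking a convex combination of a dense sequence.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $\dim H$ is the cardinality of an orthonormal basis, and $P_C$ is the metric projection onto a closed convex set $C$. All multivalued maps have nonempty values. Let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its resolvent $J_\alpha=(I+\alpha\partial\varphi)^{-1}$, $\alpha>0$, is nonexpansive. For $f,g:H\to H$ and $T:H\to2^H$, the problem GNVIP of [1] asks for $x\in H$ and $w\in T(x)$ with
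$$f(w)-g(x)\in\partial\varphi(g(x)).\tag{2.1}$$
We write $S(x)=f(T(x))$.

**Definition 2.1.** A multivalued map $\Phi$ on a subset of $H$ is *$L$-Lipschitz* if $\operatorname{dist}(v,\Phi(x'))\le L\|x-x'\|$ for all $x,x'$ and $v\in\Phi(x)$. It is a *contraction* if this holds with some $L<1$.

**Definition 2.2.** The data of (2.1) are *admissible* if there are $p\in[0,1)$, $L\ge0$ and $k\in\mathbb R$ such that

1. $I-g$ is $p$-Lipschitz and $S$ is $L$-Lipschitz;
2. for all $x,x'$ and $v\in S(x)$, some $v'\in S(x')$ satisfies $\langle v-v',x-x'\rangle\le k\|x-x'\|^2$;
3. $p(p+L)<1-k$.

Condition 2 is the relaxed one-sided Lipschitz condition of [8,9].

**Remark 2.1.** The data of [1, Theorem 4.1] are admissible, with the same $p$ and $k$ and with $L=tm$. Indeed, there $p<1/2$, $k\le0$ and
$$1-k>p(2p-1)+\sqrt{4p(1-p)(1-2k-p^2+L^2)},$$
and the root is at least $2p\max\{1-p,L\}\ge p(1-p+L)$.

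**Definition 2.3.** (See [13].) A point $y$ of a convex set $C$ belongs to the *quasi-relative interior* $\operatorname{qri}C$ if every functional $\langle e,\cdot\rangle$ that attains its minimum over $C$ at $y$ is constant on $C$.

Clearly $\operatorname{qri}C=C\cap\operatorname{qri}\overline C$. For a convex set $K\ni0$, put $\operatorname{cone}K=\bigcup_{t>0}tK$. The separation theorem gives
$$0\in\operatorname{qri}K\iff -K\subset\overline{\operatorname{cone}K}.\tag{2.2}$$

We consider four classes of nonempty convex subsets of $H$:

- $\mathcal C_1$: all of them;
- $\mathcal C_2$: the *evenly convex* sets, that is, intersections of open half-spaces;
- $\mathcal C_3$: the sets $C$ with $\emptyset\ne\operatorname{qri}\overline C\subset C$;
- $\mathcal C_4$: the sets with nonempty interior relative to their closed affine hull.

Each class is invariant under translations and positive dilations. Moreover,
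$$\operatorname{qri}\overline C\subset C\qquad\text{for }C\in\mathcal C_2\cup\mathcal C_3\cup\mathcal C_4.\tag{2.3}$$
To see this, let $y\in\overline C\setminus C$. If $C\in\mathcal C_2$, take an open half-space containing $C$ but not $y$. If $C\in\mathcal C_4$, separate $y$ from $C$ within the closed affine hull. Either way we obtain a functional that is minimal at $y$ and nonconstant on $\overline C$.

## 3. ITERATIVE ALGORITHM

We begin by reducing (2.1) to a contraction whose values are homothetic to those of $S$.

**Lemma 3.1.** *Let the data be admissible and let $S$ have convex values. For all sufficiently small $\alpha>0$, the map*
$$\Phi(z)=(1-\alpha)J_\alpha z+\alpha S(g^{-1}J_\alpha z)\tag{3.1}$$
*is a contraction. If $z\in\Phi(z)$ and $x=g^{-1}J_\alpha z$, then $z=(1-\alpha)g(x)+\alpha f(w)$ for some $w\in T(x)$, and $(x,w)$ solves (2.1).*

**Proof.** Since $p<1$, the map $g$ is a bijection with Lipschitz inverse. Let $\sigma(x,e)=\sup_{v\in S(x)}\langle v,e\rangle$, which may be $+\infty$. For $\|e\|=1$ and $\lambda\ge0$, condition 2 gives $\sigma(x+\lambda e,e)\le\sigma(x,e)+k\lambda$. Hence, for every $\xi\in H$,
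$$\sigma(x+\xi,e)\le\sigma(x,e)+k\lambda+L\|\xi-\lambda e\|.\tag{3.2}$$

Put $d=g(x+\xi)-g(x)$ and $\nu=(1-p^2)^{-1}$. Completing the square in $\|d-\xi\|^2\le p^2\|\xi\|^2$ gives $\|\xi-\nu d\|\le\nu p\|d\|$. Let $a=\max\{\langle d,e\rangle,0\}$ and $0<\alpha\le1$. Then (3.2), with $\lambda=\nu a$, yields
$$\begin{aligned}(1-\alpha)\langle d,e\rangle+\alpha\sigma(x+\xi,e)&\le\alpha\sigma(x,e)+(1-\alpha+\alpha\nu k)a+\alpha\nu L\|d-ae\|+\alpha\nu Lp\|d\|\\&\le\alpha\sigma(x,e)+\theta\|d\|,\end{aligned}$$
where we used $a^2+\|d-ae\|^2=\|d\|^2$ and set
$$\theta=\sqrt{(1-\alpha+\alpha\nu k)^2+(\alpha\nu L)^2}+\alpha\nu Lp=1-\nu\bigl(1-k-p(p+L)\bigr)\alpha+O(\alpha^2).$$

This estimate compares the support functions of the convex sets $W(u)=(1-\alpha)u+\alpha S(g^{-1}u)$ at $u=g(x)+d$ and $u=g(x)$. By separation, $W$ is $\theta$-Lipschitz, and so is $\Phi=W\circ J_\alpha$. Condition 3 gives $\theta<1$ for small $\alpha$.

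The last assertion is the resolvent identity of [1, Lemma 3.1]: $g(x)=J_\alpha z$ means $z-g(x)\in\alpha\partial\varphi(g(x))$, which is (2.1). ∎

**Remark 3.1.** Nadler's iteration does not suffice. For $\Phi(z)=(z/2,\infty)$ on $\mathbb R$, the points $z_n=-3^{-n}$ satisfy $z_{n+1}\in\Phi(z_n)$, but their limit is not a fixed point.

The next algorithm follows a growing list of points of $\Phi(z_n)$ and gives each a weight that never dies out.

**Algorithm 3.1.** Let $\Phi:H\to2^H$ have convex values and Lipschitz constant $\theta<1$. Fix $q\in(\theta,1)$, $\delta\in(0,1)$, $z_0\in H$ and $v_0^0\in\Phi(z_0)$. Put $\lambda_0^0=1$ and $z_1=v_0^0$. For $n\ge1$, proceed as follows.

1. For each $i<n$, choose $v_n^i\in\Phi(z_n)$ with $\|v_n^i-v_{n-1}^i\|\le q\|z_n-z_{n-1}\|$. Put $y_n=\sum_{i<n}\lambda_{n-1}^iv_n^i$.
2. Choose a new point $v_n^n\in\Phi(z_n)$. Put $\varepsilon_n=\delta(q/2)^n/(1+\|v_n^n-y_n\|)$.
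3. Put $\lambda_n^i=(1-\varepsilon_n)\lambda_{n-1}^i$ for $i<n$, $\lambda_n^n=\varepsilon_n$, and
$$z_{n+1}=(1-\varepsilon_n)y_n+\varepsilon_nv_n^n=\sum_{i\le n}\lambda_n^iv_n^i.$$

Step 1 is possible because $q>\theta$; if $z_n=z_{n-1}$, the old points are kept. By convexity, $z_{n+1}\in\Phi(z_n)$.

For the map (3.1), put $x_n=g^{-1}J_\alpha z_n$ and choose $w_n\in T(x_n)$ with $z_{n+1}=(1-\alpha)g(x_n)+\alpha f(w_n)$. When $g=I$, this is the iteration of [1], supplied with a rule for selecting $w_n$.

## 4. CONVERGENCE THEOREM

If $H$ is separable, fix a sequence $(c_n)$ having every point of $H$ as a cluster point, and choose the new points so that
$$\|v_n^n-c_n\|\le\operatorname{dist}(c_n,\Phi(z_n))+1/n.\tag{4.1}$$

**Theorem 4.1.** *Let $H$ be separable, let the data be admissible, and let every $f(T(x))$ belong to $\mathcal C_2\cup\mathcal C_3\cup\mathcal C_4$. Apply Algorithm 3.1 with rule (4.1) to the map (3.1), with $\alpha$ as in Lemma 3.1. Then there is a solution $(x,w)$ of GNVIP such that*
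$$\|x_n-x\|+\|f(w_n)-f(w)\|=O(q^n).$$

The proof rests on the following lemma, which is also used in Section 5.

**Lemma 4.1.** *Run Algorithm 3.1 for any convex-valued contraction $\Phi$ on any $H$, with arbitrary new points. Put $F(z)=\overline{\Phi(z)}$ and $D=(\|z_1-z_0\|+\delta)/(1-q)$.*

(i) *The limits $z=\lim z_n$ and $v^i=\lim_nv_n^i$ exist and lie in $F(z)$. Moreover, $\|z_n-z\|\le Dq^n$ and $\|v^n-v_n^n\|\le Dq^n$.*

(ii) *$z-v^i\in\operatorname{cone}(F(z)-z)$ for every $i$.*

(iii) *If $H$ is separable and (4.1) holds, then $z\in\operatorname{qri}F(z)$.*

**Proof.** (i) For $d_n=\|z_{n+1}-z_n\|$ and $n\ge1$ we have
$$d_n\le\|y_n-z_n\|+\|z_{n+1}-y_n\|\le qd_{n-1}+\delta(q/2)^n.$$
Thus $d_n\le q^n(d_0+\delta)$. Together with Step 1, this gives the limits and the estimates. By the Lipschitz condition, every limit of points $u_n\in\Phi(z_n)$ lies in $F(z)$. This applies to $z_{n+1}$ and to $v_n^i$.

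(ii) Since $0<\varepsilon_n<1$ and $\sum\varepsilon_n<\infty$, the weights $\lambda_n^i$ tend to some $\lambda^i\in(0,1)$. For $n>i$, the point $(z_{n+1}-\lambda_n^iv_n^i)/(1-\lambda_n^i)$ is a convex combination of points of $\Phi(z_n)$. Its limit $u\in F(z)$ satisfies $\lambda^i(z-v^i)=(1-\lambda^i)(u-z)$.

(iii) Let $y\in F(z)$, and take a subsequence along which $c_n\to y$. Along it, $\operatorname{dist}(c_n,\Phi(z_n))\to0$, so $v_n^n\to y$ and $v^n\to y$. By (ii), $z-y\in\overline{\operatorname{cone}(F(z)-z)}$. Now apply (2.2). ∎

**Proof of Theorem 4.1.** Lemma 4.1(iii) and (2.3) give $z\in\Phi(z)$, and Lemma 3.1 gives a solution $(x,w)$. The rate follows from Lemma 4.1(i), since $x_n=g^{-1}J_\alpha z_n$ and $\alpha f(w_n)=z_{n+1}-(1-\alpha)J_\alpha z_n$. ∎

**Remark 4.1.** Lemma 4.1 makes no use of the inner product. Hence every contraction with evenly convex values on a separable Banach space has a fixed point.

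## 5. SOLVABILITY THEOREM

A family of sets is *point-countable* if each point belongs to at most countably many members. Let $\mathfrak k$ be the least cardinality of a point-countable cover of the irrationals by compact sets. Then
$$\aleph_1\le\mathfrak d\le\mathfrak k\le2^{\aleph_0},\tag{5.1}$$
where the dominating number $\mathfrak d$ is the least size of an arbitrary compact cover of the irrationals [14]. The analogous cardinal for partitions is studied in [15].

**Theorem 5.1.** *For each real Hilbert space $H$ and each $j\in\{1,2,3,4\}$, the following are equivalent.*

(a) *GNVIP has a solution whenever the data are admissible and $f(T(x))\in\mathcal C_j$ for all $x$.*

(b) *Every contraction $\Phi:H\to\mathcal C_j$ has a fixed point.*

(c) *$H$ satisfies the condition in column $j$ below.*

| $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|
| $\dim H<\aleph_0$ | $\dim H<\aleph_1$ | $\dim H<\mathfrak k$ | no restriction |

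*If (c) fails, then (a) already fails with $f=g=I$, $\varphi=0$, $k=0$ and $L=2$.*

Two more lemmas are needed. In both, $Y\subset H$ and $K:Y\to2^H$ is a Lipschitz map whose values are convex and contain $0$.

**Lemma 5.1.** *The function $(z,c)\mapsto\operatorname{dist}(c,\operatorname{cone}K(z))$ is upper semicontinuous. If all $K(z)$ lie in one separable closed subspace, then $\{z:0\in\operatorname{qri}K(z)\}$ is a $G_\delta$ subset of $Y$.*

**Proof.** The function is the infimum over $t>0$ of the continuous functions $t\operatorname{dist}(c/t,K(z))$. By (2.2), $0\in\operatorname{qri}K(z)$ if and only if
$$\operatorname{dist}(-c,\operatorname{cone}K(z))-\operatorname{dist}(c,K(z))\le0$$
for all $c$ in a countable dense subset of the subspace. The left side is upper semicontinuous in $z$, so each inequality defines a $G_\delta$ set. ∎

We shall use the following fact. If $C$ is closed and convex and $E$ is a closed subspace, then
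$$P_C(E)\subset E\quad\Longrightarrow\quad P_E(C)\subset C.\tag{5.2}$$
Indeed, for $y\in C$ and $u=P_CP_Ey\in E$ we have $0\ge\langle P_Ey-u,y-u\rangle=\|P_Ey-u\|^2$. Also, if closed sets $C(z)$ depend on $z$ in a Lipschitz manner, then the inclusion $P_EC(z)\subset C(z)$ passes to limits in $z$.

**Lemma 5.2.** *Let $Y$ be separable, and let the sets $K(z)$ be closed and lie in a closed subspace $M$. Then $M$ is an orthogonal sum of separable closed subspaces $M_i$ such that, for every $z\in Y$,*
$$0\in\operatorname{qri}P_{M_i}K(z)\ \text{ for all }i\quad\Longrightarrow\quad0\in\operatorname{qri}K(z).$$

**Proof.** We use induction on $\kappa=\dim M$ and a chain of projections in the manner of Amir and Lindenstrauss [16]. The case $\kappa\le\aleph_0$ is trivial.

Otherwise, fix an orthonormal basis $(b_\gamma)_{\gamma<\kappa}$ of $M$ and a countable dense set $Y_0\subset Y$. For $\beta\le\kappa$, let $A_\beta$ be the smallest rational linear subspace that contains $\{b_\gamma:\gamma<\beta\}$ and is invariant under $P_{K(z)}$ for all $z\in Y_0$. Let $R_\beta$ be the orthogonal projection onto $\overline{A_\beta}$.

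These projections increase from $R_0=0$ to $R_\kappa=P_M$ and are strongly continuous at limit ordinals. For $\beta<\kappa$, the range of $R_\beta$ has dimension at most $\max\{|\beta|,\aleph_0\}<\kappa$. By (5.2) and passage to limits, $R_\beta K(z)\subset K(z)$ for all $z\in Y$.

Put $\Delta_\beta=R_{\beta+1}-R_\beta$. Suppose that $0\in\operatorname{qri}\Delta_\beta K(z)$ for all $\beta<\kappa$, and let $\langle e,\cdot\rangle\ge0$ on $K(z)$. We show by transfinite induction that $\langle e,R_\beta y\rangle=0$ for all $y\in K(z)$. Limit steps follow from continuity. If the claim holds for $\beta$, then
$$\langle e,\Delta_\beta y\rangle=\langle e,R_{\beta+1}y\rangle\ge0\qquad(y\in K(z)),$$
so these numbers vanish by the assumption on $\Delta_\beta K(z)$. Taking $\beta=\kappa$ shows that $0\in\operatorname{qri}K(z)$.

It remains to apply the induction hypothesis to each map $z\mapsto\overline{\Delta_\beta K(z)}$ in the range of $\Delta_\beta$, and to collect the resulting subspaces. ∎

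**Proof of Theorem 5.1.** Lemma 3.1 shows that (b) implies (a).

**(c) implies (b).** Put $F(z)=\overline{\Phi(z)}$ and $Z=\{z:z\in F(z)\}$. The set $Z$ is closed, and it is nonempty by Lemma 4.1. For $j\ge2$ it suffices, by (2.3), to find $z$ with $z\in\operatorname{qri}F(z)$. For $j=2$ this is Lemma 4.1(iii). The case $j=1$ follows from the case $j=4$, since $\mathcal C_1=\mathcal C_4$ in finite dimensions.

*The case $j=4$.* For $z\in Z$, let $\omega(z)$ be the supremum of $\langle e,y-z\rangle$ over all $e,y$ such that
$$\|e\|\le1,\qquad\langle e,\cdot\rangle\ge0\text{ on }F(z)-z,\qquad y\in F(z),\qquad\|y-z\|\le1.\tag{5.3}$$
If $\omega(z)=0$, then $z\in\operatorname{qri}F(z)$.

Fix $z_0\in Z$. There are a point $a$, a closed subspace $V$ and $r>0$ with
$$a+\{h\in V:\|h\|\le r\}\subset F(z_0)\subset a+V.$$
For $\varepsilon>0$, the set
$$U_\varepsilon=\{z\in Z:\|z-z_0\|<\varepsilon,\ \operatorname{dist}(z-a,\operatorname{cone}(F(z)-z))<\varepsilon\}$$
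is open in $Z$ by Lemma 5.1. It is nonempty: run Algorithm 3.1 for $F$ with $v_0^0=z_0$, $v_1^1=a$ and $\delta<(1-q)\varepsilon$, and apply Lemma 4.1(i),(ii).

Let $z\in U_\varepsilon$, and let $e,y$ satisfy (5.3). Then $\langle e,a-z\rangle\le\varepsilon$. Each $y'\in F(z_0)$ is within $\varepsilon$ of $F(z)$, so $\langle e,y'-z\rangle\ge-\varepsilon$. Taking $y'=a+h$ gives $\|P_Ve\|\le2\varepsilon/r$. Also, $y-z$ is within $2\varepsilon$ of $F(z_0)-z_0\subset V$. Therefore
$$\omega(z)\le2\varepsilon/r+2\varepsilon\qquad(z\in U_\varepsilon).$$
Since $z_0$ and $\varepsilon$ were arbitrary, each set $\{\omega\le1/n\}$ has dense interior in $Z$. Baire's theorem gives a point with $\omega(z)=0$.

*The case $j=3$.* Suppose that no $z$ satisfies $z\in\operatorname{qri}F(z)$. We show that $\dim H\ge\mathfrak k$.

*Step 1: a separable part.* For each $z\in H$, choose $a(z)\in\operatorname{qri}F(z)$ and $\pi(z)\in Z$ with $\|\pi(z)-z\|\le2\operatorname{dist}(z,Z)$. Let $A$ be a countable rational linear subspace closed under $a$, $\pi$ and $(z,y)\mapsto P_{F(z)}y$. Put
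$$E=\overline A,\qquad Y=Z\cap E,\qquad Q=Z\cap A.$$
Closure under $\pi$ shows that $Q$ is nonempty and dense in $Y$. By (5.2) and passage to limits,
$$F_E(z):=P_EF(z)=F(z)\cap E\qquad(z\in E).$$
Thus $F_E$ is a contraction on $E$ with closed convex values and fixed point set $Y$.

The set $G=\{z\in Y:z\in\operatorname{qri}F_E(z)\}$ is a $G_\delta$ by Lemma 5.1. It is dense in $Y$ by Lemma 4.1(i),(iii), applied to $F_E$ with $v_0^0=z_0\in Y$ and small $\delta$.

*Step 2: a point-countable cover of $G$.* For $z\in Y$, put $K(z)=\overline{P_{E^\perp}F(z)}$. This set contains $0$. We claim that $0\notin\operatorname{qri}K(z)$ for $z\in G$.

Indeed, some functional $\langle e,\cdot\rangle$ is minimal at $z$ and nonconstant on $F(z)$. Since $z\in G$, it is constant on $F_E(z)$. Hence $\langle e,P_{E^\perp}y\rangle=\langle e,y-z\rangle$ for $y\in F(z)$. The functional is therefore nonnegative and not identically zero on $K(z)$, as claimed.

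Decompose $E^\perp=\bigoplus M_i$ by Lemma 5.2, omitting zero summands, and put
$$B_i=\{z\in Y:0\notin\operatorname{qri}P_{M_i}F(z)\}.$$
There are at most $\dim H$ of these sets, and they are $F_\sigma$ by Lemma 5.1. They cover $G$, because $P_{M_i}F(z)$ and $P_{M_i}K(z)$ have the same closure.

If $P_{M_i}a(z)=0$, then $z\notin B_i$. For if $e\in M_i$ is nonnegative on $P_{M_i}F(z)$, then it attains its minimum over $F(z)$ at $a(z)$, and so vanishes on $F(z)$. A vector has at most countably many nonzero components, so $(B_i)$ is point-countable. Since $a(z)\in E$ for $z\in Q$, every $B_i$ is disjoint from $Q$.

*Step 3: a copy of the irrationals.* We use Hurewicz's classical construction (see [17, §21]). The sets $G$ and $Q$ are disjoint and dense in $Y$, so $Y$ has no isolated points. Write $G=\bigcap_{n\ge0}O_n$ with $O_n$ open, dense and decreasing.

For finite binary words $s$, choose closed balls $U_s$ of $Y$ with centres in $Q$ and positive radii at most $2^{-|s|}$ such that

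- $U_{s0}$ and $U_{s1}$ are disjoint subsets of $U_s$;
- $U_{s0}$ has the same centre as $U_s$;
- $U_{s1}\subset O_{|s|}$.

These balls define a Cantor set $X\subset Y$. Branches with finitely many ones give points of $Q$, and all other branches give points of $G$. So $X\setminus Q\subset G$ is homeomorphic to the set of binary sequences with infinitely many ones, that is, to the irrationals.

The sets $B_i\cap X$ form a point-countable cover of $X\setminus Q$ by $\sigma$-compact subsets. Writing each as a countable union of compact sets gives $\mathfrak k\le\max\{\aleph_0,\dim H\}$. By (5.1), $\mathfrak k\le\dim H$.

**(a) implies (c).** Suppose that (c) fails. It is enough to construct a $\frac13$-Lipschitz map $\Phi:H\to\mathcal C_j$ without fixed points. Indeed, put $T(x)=2\Phi(x)-x$, $f=g=I$ and $\varphi=0$. For each $v\in\Phi(x)$ there is $v'\in\Phi(x')$ with $\|v-v'\|\le\frac12\|x-x'\|$. So the data are admissible with $p=k=0$ and $L=2$, while (2.1) reads $x\in\Phi(x)$.

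*The case $j=1$.* Let $\psi$ be a discontinuous linear functional, and put $\Phi(z)=\{y:\psi(y)=\psi(z)+1\}$. All values are dense, so $\Phi$ is $0$-Lipschitz, and $z\notin\Phi(z)$.

*The case $j=2$.* We use the familiar fact that the positive cone of $\ell^2(\omega_1)$ has empty quasi-relative interior. Let $(e_\gamma)_{\gamma<\omega_1}$ be orthonormal, and let $C=\{y:\langle y,e_\gamma\rangle\ge0\text{ for all }\gamma\}$. For each $z$, choose $\gamma(z)$ with $\langle z,e_{\gamma(z)}\rangle=0$. The set
$$\Phi(z)=\{y\in C:\langle y,e_{\gamma(z)}\rangle>0\}$$
is evenly convex, has closure $C$ and omits $z$.

*The case $j=3$.* Let $\dim H\ge\mathfrak k$. Put $\Gamma=\omega_1\times\mathfrak k$, and fix an orthonormal family $(e_\tau)_{\tau\in\Gamma}$. We first find a point-countable closed cover $(Z_\tau)_{\tau\in\Gamma}$ of $H$ with $Z_\tau\perp e_\tau$.

For $\gamma<\omega_1$, let $t_\gamma(z)$ be the norm of the projection of $z$ onto the closed span of $\{e_{(\gamma,i)}:i<\mathfrak k\}$. For $\beta<\omega_1$, put
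$$Y_\beta=\{t\in\mathbb R^\beta:\text{for each }\gamma<\beta\text{ there is }\gamma'\in[\gamma,\beta)\text{ with }t_{\gamma'}\ne0\}.$$
This is a $G_\delta$ subset of a countable product of lines, hence a Polish space. Every Polish space is a continuous bijective image of a closed subset of the irrationals [17, Theorem 7.9]. So $Y_\beta$ has a point-countable cover by compact, possibly empty, sets $X_{\beta,i}$, $i<\mathfrak k$. Put
$$Z_{(\beta,i)}=\{z:t_\gamma(z)=0\text{ for all }\gamma\ge\beta,\ (t_\gamma(z))_{\gamma<\beta}\in X_{\beta,i}\}.$$

This set is closed and orthogonal to $e_{(\beta,i)}$. For each $z$ there is a least $\beta(z)<\omega_1$ such that $t_\gamma(z)=0$ for all $\gamma\ge\beta(z)$. By the definition of $Y_\beta$, the relation $z\in Z_{(\beta,i)}$ forces $\beta=\beta(z)$, and for this $\beta$ it holds for a nonempty countable set of indices $i$. Thus $\Gamma(z)=\{\tau:z\in Z_\tau\}$ is nonempty and countable.

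Now, with $\operatorname{dist}(z,\emptyset)=\infty$, define
$$a_\tau(z)=\tfrac13\min\{1,\operatorname{dist}(z,Z_\tau)\},\qquad F(z)=\overline{\operatorname{conv}}\{e_\tau,\,-a_\tau(z)e_\tau:\tau\in\Gamma\}.$$
The map $F$ is $\frac13$-Lipschitz, and $0\in F(z)$.

We check that $\operatorname{qri}F(z)\ne\emptyset$. Take $y=\sum_{\tau\in\Gamma(z)}\lambda_\tau e_\tau$ with $\lambda_\tau>0$ and $\sum\lambda_\tau=\frac12$. This point of $F(z)$ is a countable convex combination, with positive weights, of $0$ and the $e_\tau$, $\tau\in\Gamma(z)$. If $\langle e,\cdot\rangle$ is minimal on $F(z)$ at $y$, then its minimum is $0$ and $\langle e,e_\tau\rangle=0$ for $\tau\in\Gamma(z)$. For the other $\tau$ we have $a_\tau(z)>0$, which again forces $\langle e,e_\tau\rangle=0$. Hence $y\in\operatorname{qri}F(z)$.

Put $\Phi(z)=\operatorname{qri}F(z)$. By Definition 2.3, $(1-t)y'+ty''\in\Phi(z)$ whenever $y'\in\Phi(z)$, $y''\in F(z)$ and $0\le t<1$. So $\Phi(z)$ is convex and dense in $F(z)$, and $\Phi$ is a $\frac13$-Lipschitz map into $\mathcal C_3$.

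Finally, let $\tau\in\Gamma(z)$. The functional $\langle e_\tau,\cdot\rangle$ is nonnegative and nonconstant on $F(z)$, and it vanishes at $z$. Therefore $z\notin\Phi(z)$. ∎

**Corollary 5.1.** *If ZFC is consistent, then for $H=\ell^2(\omega_1)$ and $j=3$, statements (a) and (b) can be neither proved nor refuted in ZFC.*

**Proof.** Under the continuum hypothesis, (5.1) gives $\mathfrak k=\aleph_1$, so both statements fail. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$ we have $\mathfrak d=2^{\aleph_0}$ [14], so both hold. ∎

**Remark 5.1.** For nonlinear $f$, the assumption on the values can be placed on $T$ itself, at the cost of a different smallness condition. Let $H$ satisfy (c), let $T:H\to\mathcal C_j$ be $m$-Lipschitz and $f$ be $t$-Lipschitz, and let $g$ be Lipschitz and strongly monotone with constant $r>tm$. Then $w\mapsto T(g^{-1}J_1f(w))$ is a contraction into $\mathcal C_j$. By (b) it has a fixed point $w$, and $(g^{-1}J_1f(w),w)$ solves GNVIP.
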